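\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\begin{center}
{\bf\LARGE The Minimax Rate for the Curvature in a\\[1mm] Functional Single Index Model}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Whether a fluctuating environment helps or harms an organism depends on the curvature of its response. Ye and Hooker (2018) posed this as the estimation of $g''(\int X\beta^0)$ in the model $Y=g(\int X\beta^0)+\epsilon$, where $\beta^0$ has unit norm. We determine the minimax rate for their loss. Suppose that $g$ has smoothness $s>2$, that $\beta^0$ has smoothness $b>0$, and that the $j$th score of $X$ has scale $j^{-a}$ with $a>1/2$. Under regularity conditions that allow an unknown non-Gaussian design and errors with only a bounded variance, the rate is
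\[
n^{-\frac{2(s-2)}{2s+1}}+n^{-\frac{2(a+b)}{2(a+b)+1}}+n^{-\frac{8b}{4(a+b)+1}},
\]
with no logarithmic factor. The three terms are the costs of the link, of the direction of the index, and of its scale, and each can dominate. The last arises because the norm constraint makes the curvature depend on an ill-posed quadratic functional. We attain the rate with undersmoothed Gauss--Newton steps. We also show that the bound $O(h_n^4+1/(nh_n^4))$ stated by Ye and Hooker does not hold as stated.
\end{abstract}

\section{Introduction}
\subsection{Ecological Motivation}
Let $Y$ be the growth of a plant and $X(t)$, $t\in[0,1]$, its climate history. The functional single index model is
\begin{equation}\label{model}
Y=g\Big(\int_0^1X(t)\beta^0(t)\,\mathrm{d}t\Big)+\epsilon,\qquad \int_0^1\beta^0(t)^2\,\mathrm{d}t=1,
\end{equation}
with $g$ and $\beta^0$ unknown. By Jensen's inequality, variation in the index raises mean growth when $g$ is convex and lowers it when $g$ is concave. For this reason Ye and Hooker (2018) studied the curvature $\Gamma(x)=g''(\int x\beta^0)$ under the risk
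\[
\mathcal R_n(\hat\Gamma)=\frac1n\sum_{i=1}^n\E\big[\hat\Gamma(X_i)-\Gamma(X_i)\big]^2,\qquad \hat\Gamma(x)=\hat g''\Big(\int x\hat\beta\Big).
\]
We also consider the risk $\mathcal R_n^*(\hat\Gamma)=\E[\hat\Gamma(X)-\Gamma(X)]^2$ at a new history. With $s,a,b$ as in the abstract and $r=a+b$, we prove that the minimax rate for both risks is
\begin{equation}\label{rate}
\psi_n=n^{-2(s-2)/(2s+1)}+n^{-2r/(2r+1)}+n^{-8b/(4r+1)} .
\end{equation}

One might expect the error in the index to be magnified when the fitted link is differentiated twice. The rate \eqref{rate} shows that this can be avoided, although the index is infinite dimensional and the design density need not be smooth. On the other hand, the curvature carries a cost that prediction does not. Its size depends on the unit in which the index is measured. The constraint in \eqref{model} ties that unit to high frequencies of $\beta^0$, which have little effect on $Y$. This produces the third term.

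\subsection{Previous Results}
\subsubsection{Single Index Model}
When the index is known, the optimal squared error for a second derivative is $n^{-2(s-2)/(2s+1)}$ (Stone, 1982). A coefficient vector of fixed dimension can be estimated at the root-$n$ rate (H\"ardle, Hall and Ichimura, 1993; Ichimura, 1993). Ga\"iffas and Lecu\'e (2007) and Lepski and Serdyukova (2014) obtained optimal and adaptive rates for the regression function in that setting. The last two terms of \eqref{rate} do not occur in fixed dimension.

\subsubsection{Functional Single Index Model}
Chen, Hall and M\"uller (2011) proved a polynomial rate for prediction in \eqref{model}, and Ma (2016) studied spline estimators. Balasubramanian, M\"uller and Sriperumbudur (2022) gave rates for the direction of $\beta^0$ when $X$ is Gaussian and $\E g'(\int X\beta^0)\ne0$.

The closest work is Theorem 6 of Ye and Hooker (2018). For a local quadratic estimator and Lipschitz $g''$, it states that $\mathcal R_n=O(h_n^4+1/(nh_n^4))$ for bandwidths between $n^{-1/6}$ and $n^{-1/8}$. Its variance term is too small by a factor $h_n$; see Section \ref{sec:main}. Our result is therefore a correction as well as a sharpening. It uses a different estimator and additional conditions on the design and the link, set out in Section \ref{sec:ass}. Ye, Hooker and Ellner (2019) later bypassed the curvature and tested the Jensen effect directly. We know of no earlier minimax result for the curvature in \eqref{model}.

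The second exponent in \eqref{rate} is that of prediction in the functional linear model (Cardot and Johannes, 2010; Cai and Yuan, 2012). The third is that of a quadratic functional in a Gaussian inverse problem (Butucea and M\'eziani, 2011; see also Kroll, 2018). What is new is that such a functional enters the curvature, and that all three rates can be attained together when the link and the design are unknown.

We borrow several devices: median-of-means selection (Lecu\'e and Lerasle, 2020), partialling out (Robinson, 1988), the small-ball method (Koltchinskii and Mendelson, 2015), cells that widen in the tails (Kohler, Krzy\.zak and Walk, 2006), and the removal of diagonal terms and the random-sign alternatives used for quadratic functionals (Bickel and Ritov, 1988; Ingster and Suslina, 2003).

\section{Estimation Procedure}\label{sec:est}
Fix an orthonormal basis $\{\phi_j\}$ of $L^2[0,1]$. Write $\beta^0=\sum_j\beta_j\phi_j$ and define the rescaled scores $Z_j=j^a\int X\phi_j$. We write $\ip Zv=\sum_jZ_jv_j$, $|v|$ for the $\ell^2$ norm, and $\Pi_m$ for the projection on the first $m$ coordinates, whose range is identified with $\mathbb R^m$. The score sequence of $X_i$ is $\bm Z_i$. Put
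\[
Q=\Big(\sum_jj^{-2a}\beta_j^2\Big)^{-1},\qquad\theta_j=Q^{1/2}j^{-a}\beta_j,\qquad U=\ip Z\theta,\qquad f(u)=g(Q^{-1/2}u).
\]
Then
\begin{equation}\label{repar}
|\theta|=1,\qquad Y=f(U)+\epsilon,\qquad\Gamma(X)=Qf''(U),\qquad Q=\sum_jj^{2a}\theta_j^2 .
\end{equation}
We estimate the link $f$, the direction $\theta$ and the scale $Q$ at different resolutions. Set
\[
h=n^{-\frac1{2s+1}},\quad J_0=\lceil1/h\rceil,\quad J_1=\lceil n^{\frac14}\rceil,\quad p=\lceil n^{\frac1{2r+1}}\rceil,\quad q=\lceil n^{\frac2{4r+1}}\rceil,\quad M=\lceil n^{\frac1{2r}}\rceil,
\]
and take three disjoint subsamples, numbered $0,1,2$, of size $N=\lfloor n/3\rfloor$.

For $t>0$ and $\ell=\lceil t\rceil-1$, the H\"older ball $\cH(t,L)$ consists of the functions $\varphi$ on $\mathbb R$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$ and which satisfy $|\varphi^{(\ell)}(u)-\varphi^{(\ell)}(u')|\le L|u-u'|^{t-\ell}$. Let $\mathcal S_J$ be the space of functions that are polynomials of degree less than $s$ on each of the cells
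\[
\{u:\ j/J\le u/(1+|u|)<(j+1)/J\},\qquad -J\le j<J .
\]
All minimizers below are chosen measurably.

\paragraph{Pilot.} Let $\mathcal N$ be the net of $\cH(s,L)$ given by Lemma \ref{net}(a) with $\delta=h^s$. Let $\mathcal T$ be a $1/n$-net of the unit sphere of $\mathbb R^p$ with at most $(3n)^p$ points. Let $\mathcal M$ be the set of functions $m(z)=\varphi(\ip zv)$ with $\varphi\in\mathcal N$ and $v\in\mathcal T$. Form $k_n$ disjoint blocks of size $\lfloor N/k_n\rfloor$ in subsample 0, where $k_n$ is the least odd integer exceeding $8\log(n|\mathcal M|)$. Let $T(m,m')$ be the median of the block averages of $(Y-m(Z))^2-(Y-m'(Z))^2$. The pilot $\tilde m(z)=\tilde f(\ip z{\tilde\theta})$ minimizes $\max_{m'\in\mathcal M}T(m,m')$ over $m\in\mathcal M$. Write $\tilde U=\ip Z{\tilde\theta}$ and $\mathcal V=\{\gamma\in\mathbb R^M:\gamma\perp\tilde\theta\}$.

\paragraph{Update.} Given a working link $\varphi\in\cH(s,L)$ and a subsample, compute $(\check\theta,\check f)$ as follows.
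\begin{enumerate}
\item Minimize
\begin{equation}\label{GN}
\sum_i\big[Y_i-\eta(\tilde U_i)-\varphi'(\tilde U_i)\ip{\bm Z_i}\gamma\big]^2
\end{equation}
over $\eta\in\mathcal S_{J_1}$ and $\gamma\in\mathcal V$. With $\hat\gamma$ the minimizing vector, put $\check\theta=\tilde\theta+\hat\gamma$.
\item Regress the corrected responses $Y_i-\varphi'(\tilde U_i)\ip{\bm Z_i}{\hat\gamma}$ on $\tilde U_i$ by least squares in $\mathcal S_{J_0}$. Call the fitted values $y_i$.
\item Let $\check f$ minimize $\sum_i[y_i-\check f(\tilde U_i)]^2$ over $\cH(s,L)$.
\end{enumerate}
Step 1 is undersmoothed on purpose. The vector $\hat\gamma$ has little bias and a large total variance, but only $O(J_0)$ directions of its noise survive step 2.

\paragraph{Final estimate.} Run the update with $\varphi=\tilde f$ on subsamples 1 and 2, obtaining $(\check\theta_1,\check f_1)$ and $(\check\theta_2,\check f_2)$. Run it once more on subsample 2 with $\varphi=\check f_1$, and call the resulting link $\hat f$. Put
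\[
\hat\theta=\frac{\Pi_p\check\theta_1}{\max(1,|\Pi_p\check\theta_1|)},\qquad \check Q=\sum_{j\le q}j^{2a}\check\theta_{1j}\check\theta_{2j},
\]
and let $\hat Q$ be the point of $[1,B^{2a/b}]$ nearest to $\check Q$, with $B$ from Assumption 3 below. Finally,
\begin{equation}\label{final}
\hat g(u)=\hat f(\hat Q^{1/2}u),\qquad\hat\beta=\hat Q^{-1/2}\sum_{j\le p}j^a\hat\theta_j\phi_j,\qquad \hat\Gamma(X)=\hat g''\Big(\int X\hat\beta\Big)=\hat Q\hat f''(\ip Z{\hat\theta}).
\end{equation}
We do not rescale $\hat\beta$ to unit norm, since $\hat Q$ accounts for frequencies beyond $p$.

\section{Assumptions}\label{sec:ass}
Fix $s>2$, $a>1/2$, $b>0$, $B>1$, $K\ge2$ and $L,\kappa,\sigma>0$. Let $\mathcal P$ be the class of models \eqref{model} that satisfy the following conditions.
\begin{enumerate}
\item The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, with $\E(\epsilon\mid X)=0$ and $\E(\epsilon^2\mid X)\le\sigma^2$. The errors may be heteroscedastic and heavy tailed.
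\item $g\in\cH(s,L)$. The smoothness assumed by Ye and Hooker is the case $s=3$.
\item $\sum_j\beta_j^2=1$ and $\sum_jj^{2b}\beta_j^2\le B^2$.
\item For all orthonormal $v,v'\in\ell^2$, we have $\E\exp(|\ip Zv|/K)\le2$, and the pair $(\ip Zv,\ip Z{v'})$ has a density bounded by $K$. The series are understood in mean square. Thus the $j$th score of $X$ has scale $j^{-a}$, and $a>1/2$ is just the condition $\E\int X^2<\infty$. The scores may be dependent.
\item $\E[g'(\int X\beta^0)^2]\ge\kappa^2$. This keeps the regression function away from a constant. The link need not be monotone, and $\E g'(\int X\beta^0)$ may vanish.
\item The density of $U$ lies between $w/K$ and $Kw$, for some unimodal probability density $w\le K$. It may be discontinuous and need not be bounded away from zero. The loss is not trimmed.
\end{enumerate}
Assumptions 4 and 6 hold for some $K$ whenever $X$ is centered and log-concave (Gaussian, for example) and the covariance of $Z$ has spectrum bounded away from $0$ and $\infty$. Indeed, projections are then log-concave, and isotropic log-concave densities on $\mathbb R$ and $\mathbb R^2$ are uniformly bounded and have uniformly exponential tails (Lov\'asz and Vempala, 2007). Appendix \ref{app:need} shows that neither Assumption 5 nor Assumption 6 can simply be dropped.

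\section{Convergence Rates}
The positive constants $c,C$ depend only on the constants defining $\mathcal P$, and $n$ exceeds a threshold depending only on them. For a function $W$ of a new observation, $\|W\|$ and $\|W\|_4$ are its $L^2$ and $L^4$ norms with the data held fixed, and $\|\varphi\|_U=\|\varphi(U)\|$. Replacing $(f,\theta)$ by $(f(-\,\cdot),-\theta)$ changes neither the model nor $\Gamma$. We choose the sign for which $\ip\theta{\tilde\theta}\ge0$.

Jensen's inequality gives $Q^{-1}=\sum_j\beta_j^2(j^{2b})^{-a/b}\ge B^{-2a/b}$. Hence
\begin{equation}\label{basic}
1\le Q\le B^{2a/b},\qquad f\in\cH(s,L),\qquad\sum_jj^{2r}\theta_j^2\le C,\qquad\|f'\|_U\ge\kappa_0:=\kappa B^{-a/b}.
\end{equation}
In particular $|\theta-\Pi_m\theta|\le Cm^{-r}$. If $u_0$ is the endpoint nearest the origin of the cell of $\mathcal S_J$ that contains $u$, then $|u-u_0|\le(1+|u|)^2/J$. Taylor expansion at these endpoints gives $\eta_J\in\mathcal S_J$ with
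\begin{equation}\label{approx}
|f(u)-\eta_J(u)|\le LJ^{-s}(1+|u|)^{2s},\qquad\text{so that}\qquad\|(f-\eta_J)(\tilde U)\|\le CJ^{-s}.
\end{equation}
Put $\delta_n^2=h^{2s}+p(\log n)/n$. Since $s>2$ and $r>1/2$,
\begin{equation}\label{sizes}
\delta_n\log n\le n^{-1/4}=o(h),\qquad M+J_1\le n^{1-c},\qquad h^{2s}=1/(nh).
\end{equation}
The standard results (F1)--(F5) used below are stated in Appendix \ref{app:std}. Lemmas \ref{net}--\ref{lower2} are proved in Appendix \ref{app:lem} and do not rely on the results of this section.

\subsection{Convergence Rates of the Direction, the Scale and the Link}
\begin{lemma}\label{pilot}
With probability at least $1-1/n$,
\begin{equation}\label{good}
|\tilde\theta-\theta|\le C\delta_n\qquad\text{and}\qquad\|\tilde f'-f'\|_U\le C\delta_n^{1-1/s}.
\end{equation}
\end{lemma}
\begin{proof}
Let $m_0(Z)=f(U)$. By the choice of the nets, some $m^*\in\mathcal M$ has $\|m^*-m_0\|\le C(h^s+p^{-r}+1/n)\le C\delta_n$. Also $k_n/n\le C\delta_n^2$. For $m\in\mathcal M$, the variable
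\[
(Y-m)^2-(Y-m^*)^2=(m^*-m)(2Y-m-m^*)
\]
has mean $\|m-m_0\|^2-\|m^*-m_0\|^2$ and variance at most $C\|m-m^*\|^2$. By Chebyshev's inequality, a block average is farther than $C\delta_n\|m-m^*\|$ from this mean with probability at most $1/4$. By Hoeffding's inequality, the median is that far with probability at most $e^{-k_n/8}$. So with probability at least $1-1/n$,
\[
T(m,m^*)\ge\tfrac12\|m-m_0\|^2-C\delta_n^2\qquad\text{for all }m\in\mathcal M .
\]
Since $T$ is antisymmetric, $T(\tilde m,m^*)\le\max_mT(m^*,m)\le C\delta_n^2$ on this event. Therefore $\|\tilde m-m_0\|\le C\delta_n$.

We next recover the direction. By \eqref{basic}, $|f'|\le L$ and the tail bound on $U$, we have $\Prob(|f'(U)|\ge\kappa_0/2,\ |U|\le C)\ge c$. Cut $[-C,C]$ into boundedly many intervals of length at most $\kappa_0/(4L)$. Since $|f''|\le L$, one of them, $I$, satisfies $\Prob(U\in I)\ge c_1$ and $|f'|\ge\kappa_0/4$ on $I$. Choose $C_1$ with $\Prob(|\tilde U|>C_1)\le c_1/4$.

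Let $\alpha\le\pi/2$ be the angle between $\theta$ and $\tilde\theta$, and suppose $\alpha>0$. By Assumption 4, $(\tilde U,U)$ has a density bounded by $K/\sin\alpha$. For every $y$, the set $\{u\in I:|f(u)-y|\le x\}$ has length at most $8x/\kappa_0$. Hence
\[
\Prob\big(U\in I,\ |\tilde U|\le C_1,\ |f(U)-\tilde f(\tilde U)|\le x\big)\le Cx/\sin\alpha .
\]
For $x=c\sin\alpha$ this is at most $c_1/4$, so $|f(U)-\tilde f(\tilde U)|>x$ with probability at least $c_1/2$. Thus $|\tilde\theta-\theta|\le\sqrt2\sin\alpha\le C\|\tilde m-m_0\|\le C\delta_n$.

Finally, $\|\tilde f-f\|_U\le\|\tilde m-m_0\|+L\|U-\tilde U\|\le C\delta_n$. Apply Lemma \ref{interp} with $k=1$ and $t=\delta_n^{1/s}$.
\end{proof}

In the next two lemmas we condition on subsample 0 and assume \eqref{good}. We consider one update, with a fixed working link satisfying
\begin{equation}\label{work}
\varphi\in\cH(s,L),\qquad\|\varphi'-f'\|_U\le\kappa_0/2 .
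\end{equation}
Define $\mathbb D:\mathcal V\to\mathbb R^N$ by $(\mathbb D\gamma)_i=\varphi'(\tilde U_i)\ip{\bm Z_i}\gamma$. For $k=0,1$, let $\mathbb H_k$ be the orthogonal projection of $\mathbb R^N$ on $\{(\eta(\tilde U_i))_i:\eta\in\mathcal S_{J_k}\}$. Put $\mathbb G=\mathbb D^\top(\mathbb I-\mathbb H_1)\mathbb D$.

\begin{lemma}\label{design}
The event $\mathcal E=\{\lambda_{\min}(\mathbb G)\ge cN,\ \|\mathbb D\|_{\rm op}^2\le CN\}$ has probability at least $1-C/n$.
\end{lemma}
\begin{proof}
With probability at least $1-2Mn^{-3}$, the first $M$ coordinates of every $\bm Z_i$ are bounded by $4K\log n$. Apply (F4) to the matrices $(\Pi_M\bm Z_i)(\Pi_M\bm Z_i)^\top$, each set to zero when this bound fails for $\bm Z_i$. They have norm at most $CM\log^2n$, and their expectations have norm at most $C$. By \eqref{sizes},
\begin{equation}\label{upper}
\Prob\Big\{\lambda_{\max}\Big(\frac1N\sum_i(\Pi_M\bm Z_i)(\Pi_M\bm Z_i)^\top\Big)>C\Big\}\le\frac Cn .
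\end{equation}
The same bound holds for the full sample. Since $|\varphi'|\le L$, it controls $\|\mathbb D\|_{\rm op}$.

By \eqref{basic}, \eqref{good} and \eqref{work}, $\|\varphi'(\tilde U)\|\ge\kappa_0/2-L\|U-\tilde U\|\ge\kappa_0/4$. So the event $F=\{|\varphi'(\tilde U)|\ge\kappa_0/8,\ |\tilde U|\le C\}$ has probability at least $4c_2$, for a constant $c_2>0$. For a unit vector $\gamma\in\mathcal V$ and $\eta\in\mathcal S_{J_1}$, let $W=\varphi'(\tilde U)\ip Z\gamma-\eta(\tilde U)$. The pair $(\tilde U,\ip Z\gamma)$ has density at most $K$, so $\Prob(F,|W|\le x)\le Cx$. Hence there is a constant $x>0$ with $\Prob(|W|>x)\ge2c_2$ for all such $\gamma$ and $\eta$.

The functions $W$ lie in a vector space of dimension at most $M+CJ_1$. By (F3) and \eqref{sizes}, with probability at least $1-1/n$ every one of them satisfies $|W_i|>x$ for at least $c_2N$ observations. In that case $\gamma^\top\mathbb G\gamma=\min_\eta\sum_iW_i^2\ge c_2x^2N$.
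\end{proof}

\begin{lemma}\label{update}
Let $\rho^2(\varphi)=n^{-1}+(\delta_n\log n)^2\|\varphi'-f'\|_U^2$.
\begin{enumerate}
\item[(a)] There are random vectors $\xi,\zeta$, depending only on the subsample used, such that $\check\theta=\theta+\xi+\zeta$ on $\mathcal E$, and
\[
\E|\xi|^2\le C\rho^2(\varphi),\qquad\E\ip\zeta v^2\le C|v|^2/n\quad\text{for every }v\in\ell^2 .
\]
\item[(b)] $\E\|\check f-f\|_U^2\le C\{h^{2s}+\rho^2(\varphi)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta=U-\tilde U$. Then $\|\Delta^2\|\le C\delta_n^2\le Cn^{-1/2}$ and $\Prob(|\Delta|>C\delta_n\log n)\le2n^{-4}$. Splitting at this threshold and using H\"older's inequality gives
\begin{equation}\label{prod}
\|W\Delta\|\le C\delta_n(\log n)\|W\|+C/n\qquad\text{whenever }|W|\le2L .
\end{equation}
Let $\gamma=\Pi_M\theta-\ip\theta{\tilde\theta}\tilde\theta\in\mathcal V$. The vector
\[
\theta-\tilde\theta-\gamma=(\theta-\Pi_M\theta)-\tfrac12|\theta-\tilde\theta|^2\tilde\theta
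\]
has norm at most $C(M^{-r}+\delta_n^2)\le Cn^{-1/2}$. The linearization error $R=f(U)-f(\tilde U)-\varphi'(\tilde U)\ip Z\gamma$ satisfies
\[
|R|\le|(f'-\varphi')(U)\Delta|+2L\Delta^2+L|\ip Z{\theta-\tilde\theta-\gamma}| .
\]
By \eqref{prod}, $\|R\|\le C\rho(\varphi)$. With $\bm f=(f(\tilde U_i))_i$, the data satisfy $\bm Y=\bm f+\mathbb D\gamma+\bm R+\bm\epsilon$. Put $\bm f_k=(\mathbb I-\mathbb H_k)\bm f$. By \eqref{approx} and $J_1^{-2s}\le1/n$,
\begin{equation}\label{rem}
\E|\bm R|^2\le CN\rho^2(\varphi),\qquad\E|\bm f_0|^2\le CNh^{2s},\qquad\E|\bm f_1|^2\le CN/n .
\end{equation}
Given the covariates, which determine $\mathcal E$, we have $\E\bm\epsilon\bm\epsilon^\top\preceq\sigma^2\mathbb I$.

(a) On $\mathcal E$, $\hat\gamma=\mathbb A\bm Y$ with $\mathbb A=\mathbb G^{-1}\mathbb D^\top(\mathbb I-\mathbb H_1)$. Here $\mathbb A\mathbb D=\mathbb I$, $\mathbb A\bm f=\mathbb A\bm f_1$ and $\mathbb A\mathbb A^\top=\mathbb G^{-1}$, so $\|\mathbb A\|_{\rm op}^2\le C/N$. On $\mathcal E$ take
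\[
\xi=(\tilde\theta+\gamma-\theta)+\mathbb A(\bm f_1+\bm R),\qquad\zeta=\mathbb A\bm\epsilon,
\]
and take $\xi=\zeta=0$ otherwise. Both bounds follow.

(b) On $\mathcal E$, the fitted values $\bm y=\mathbb H_0(\mathbb I-\mathbb D\mathbb A)\bm Y$ satisfy
\[
\bm y-\bm f=-\bm f_0-\mathbb H_0\mathbb D\mathbb A\bm f_1+\mathbb H_0(\mathbb I-\mathbb D\mathbb A)(\bm R+\bm\epsilon).
\]
We have $\|\mathbb D\mathbb A\|_{\rm op}\le C$. The matrix multiplying $\bm\epsilon$ thus has bounded norm and rank at most $CJ_0$, so its squared Frobenius norm is at most $CJ_0\le CNh^{2s}$. With \eqref{rem},
\[
\E\big[1_{\mathcal E}|\bm y-\bm f|^2\big]\le CN\{h^{2s}+\rho^2(\varphi)\}.
\]
Let $e=\check f-f\in\cH(s,2L)$. Since $f$ is a candidate in step 3, $\sum_ie(\tilde U_i)^2\le4|\bm y-\bm f|^2$. Lemma \ref{net}(b), Lemma \ref{design} and $|e|\le2L$ now give $\E\|e(\tilde U)\|^2\le C\{h^{2s}+\rho^2(\varphi)\}$.

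It remains to replace $\tilde U$ by $U$. By Taylor's formula, \eqref{prod} and Lemma \ref{interp},
\[
\|e\|_U\le\|e(\tilde U)\|+\|e'(U)\Delta\|+L\|\Delta^2\|\le\|e(\tilde U)\|+Cn^{-1/4}\big(h^{-1}\|e\|_U+h^{s-1}\big)+Cn^{-1/2}.
\]
Because $n^{-1/4}=o(h)$, this implies $\|e\|_U\le2\|e(\tilde U)\|+Ch^s$.
\end{proof}

The losses in the next two theorems are bounded. The failure of \eqref{good}, or of an event $\mathcal E$, therefore adds at most $C/n$ to the risk, and in the proofs we condition on a pilot satisfying \eqref{good}.

\begin{theorem}\label{index}
Uniformly over $\mathcal P$,
\[
\E|\hat\theta-\theta|^2\le Cn^{-2r/(2r+1)},\qquad\E(\hat Q-Q)^2\le C\big(n^{-8b/(4r+1)}+n^{-4r/(4r+1)}\big).
\]
\end{theorem}
\begin{proof}
The link $\tilde f$ satisfies \eqref{work}, and $\rho^2(\tilde f)\le n^{-1}+C\delta_n^3\log^2n$ because $s>2$. Both $3s/(2s+1)$ and $3r/(2r+1)$ strictly exceed $4r/(4r+1)$. Hence
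\[
\rho^2(\tilde f)\le Cn^{-4r/(4r+1)}\le Cq^{-2r}.
\]
Projection on the unit ball does not increase the distance to $\theta$. Lemma \ref{update}(a) thus gives $\E|\hat\theta-\theta|^2\le C(p^{-2r}+q^{-2r}+p/n)$, which is the first claim.

Let $v_k=\xi_k+\zeta_k$, $k=1,2$, be the errors from Lemma \ref{update}(a). They are independent given the pilot, and $\E\ip{v_k}v^2\le Cq^{-2r}|v|^2$ for fixed $v$. Let $\Lambda$ be diagonal with entries $j^{2a}1\{j\le q\}$. On the two events $\mathcal E$,
\[
\check Q-Q=-\sum_{j>q}j^{2a}\theta_j^2+\ip{\Lambda\theta}{v_1+v_2}+\ip{\zeta_1}{\Lambda\zeta_2}+\ip{\zeta_1}{\Lambda\xi_2}+\ip{\Lambda\xi_1}{v_2}.
\]
By \eqref{basic}, the first term is $O(q^{-2b})$ and $|\Lambda\theta|^2\le C(1+q^{2a-2b})$. So the second term has second moment at most $C(q^{-2r}+q^{-4b})$. By independence and $n^2\asymp q^{4r+1}$,
\begin{align*}
\E\ip{\zeta_1}{\Lambda\zeta_2}^2&\le Cn^{-1}\E|\Lambda\zeta_2|^2\le Cn^{-2}q^{4a+1}\le Cq^{-4b},\\
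\E\ip{\zeta_1}{\Lambda\xi_2}^2+\E\ip{\Lambda\xi_1}{v_2}^2&\le Cq^{-2r}q^{4a}\big(\E|\xi_1|^2+\E|\xi_2|^2\big)\le Cq^{-4b}.
\end{align*}
Finally, $|\hat Q-Q|\le|\check Q-Q|$ by \eqref{basic}.
\end{proof}

Differentiating the pilot and applying Lemma \ref{interp} would give only $\|\tilde f''-f''\|_U^2\le C\delta_n^{2(s-2)/s}$. When $r<s$, this is slower by a power of $n$ than the rate for a known index. The updates remove the gap.

\begin{theorem}\label{link}
Uniformly over $\mathcal P$, $\ \E\|\hat f''-f''\|_U^2\le Cn^{-2(s-2)/(2s+1)}$.
\end{theorem}
\begin{proof}
By \eqref{sizes} and \eqref{good}, $h^{2s}+\rho^2(\tilde f)\le Cn^{-1+1/(2s)}$. Lemma \ref{update}(b) and Lemma \ref{interp} with $t=h$ give
\[
\E\|\check f_1'-f'\|_U^2\le C\tau_n,\qquad\tau_n=h^{-2}n^{-1+1/(2s)} .
\]
We have $\tau_n\le h^{2s-4}$ because $\frac1{2s}\le\frac3{2s+1}$. We have $n^{-1/2}\tau_n\le h^{2s}$ because $\frac1{2s}+\frac1{2s+1}<\frac12$. By the first bound and Markov's inequality, $\check f_1$ violates \eqref{work} with probability at most $Ch^{2s-4}$. By the second, $\E\rho^2(\check f_1)\le Ch^{2s}$.

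Condition also on subsample 1, and apply Lemma \ref{update}(b) to the last update when \eqref{work} holds. Lemma \ref{interp} with $k=2$ and $t=h$ then yields
\[
\E\|\hat f''-f''\|_U^2\le Ch^{-4}\{h^{2s}+\E\rho^2(\check f_1)\}+Ch^{2s-4}\le Ch^{2s-4}.\qedhere
\]
\end{proof}

\subsection{Main Theorem}\label{sec:main}
\begin{theorem}\label{main}
Let $s>2$, $a>1/2$, $b>0$ and $r=a+b$. For all large $n$, the estimator \eqref{final} satisfies
\[
\sup_{\mathcal P}\frac1n\sum_{i=1}^n\E\Big[\hat g''\Big(\int X_i\hat\beta\Big)-g''\Big(\int X_i\beta^0\Big)\Big]^2\le C\Big(n^{-\frac{2(s-2)}{2s+1}}+n^{-\frac{2r}{2r+1}}+n^{-\frac{8b}{4r+1}}\Big)=C\psi_n .
\]
If $\kappa\le L/6$, then $\sup_{\mathcal P}\mathcal R_n(\hat\Gamma)\ge c\psi_n$ for every estimator $\hat\Gamma$, even if the design and the errors are Gaussian with known laws. Both statements also hold for $\mathcal R_n^*$.
\end{theorem}
\begin{proof}
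Let $\nu=\min(1,s-2)$. Since $\hat f\in\cH(s,L)$, equations \eqref{repar} and \eqref{final} give
\begin{equation}\label{three}
|\hat\Gamma(X)-\Gamma(X)|\le L|\hat Q-Q|+QL|\ip Z{\hat\theta-\theta}|^\nu+Q|(\hat f''-f'')(U)| .
\end{equation}
Take $X$ to be a new observation. By Theorems \ref{index} and \ref{link}, the first and third terms have second moments at most $C\psi_n$. By Theorem \ref{index} and Jensen's inequality, the second term has second moment at most $Cn^{-2r\nu/(2r+1)}$. If $s\ge3$, this is the middle term of $\psi_n$. If $s<3$, it is at most $Cn^{-(s-2)/2}\le Ch^{2s-4}$. This bounds $\mathcal R_n^*$.

For $\mathcal R_n$, average the square of \eqref{three} over the sample. The first term is unchanged. Outside the event in \eqref{upper} for the full sample,
\[
\frac1n\sum_i\ip{\bm Z_i}{\hat\theta-\theta}^2\le C|\hat\theta-\Pi_p\theta|^2+\frac2n\sum_i\ip{\bm Z_i}{\theta-\Pi_p\theta}^2 .
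\]
The right side has expectation at most $Cn^{-2r/(2r+1)}$, so the second term is bounded as before. The excluded event contributes $C/n$, because the loss is bounded. For the third term, $\hat f''-f''$ belongs to $\cH(s-2,2L)$. This class is invariant under reflection, so our choice of sign is immaterial, and Lemma \ref{net}(b) gives
\[
\E\frac1n\sum_i(\hat f''-f'')(U_i)^2\le C\E\|\hat f''-f''\|_U^2+Cn^{-2(s-2)/(2s-3)}\le Ch^{2s-4}.
\]

By Lemmas \ref{lower1} and \ref{lower2}, each minimax risk is at least
\[
\max\big\{cn^{-2(s-2)/(2s+1)},\ cn^{-2r/(2r+1)},\ cn^{-8b/(4r+1)}-C/n\big\}.
\]
The second entry is of larger order than $1/n$, so the maximum is at least a constant times $\psi_n$.
\end{proof}

Each term of $\psi_n$ can be the largest. In the following examples the governing exponent is in bold.
\begin{center}
\begin{tabular}{c|ccc}
$(s,a,b)$&link&direction&scale\\\hline
$(4,1,1)$&$\mathbf{4/9}$&$4/5$&$8/9$\\
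$(20,1,1)$&$36/41$&$\mathbf{4/5}$&$8/9$\\
$(4,2,1/2)$&$4/9$&$5/6$&$\mathbf{4/11}$
\end{tabular}
\end{center}
The scale term does not affect the sign of the curvature. Where $\hat\Gamma(X)$ and $\Gamma(X)$ differ in sign, $|\Gamma(X)|\le Q|\hat f''(\ip Z{\hat\theta})-f''(U)|$. The proof above therefore bounds $\E[\Gamma(X)^21\{\hat\Gamma(X)\Gamma(X)\le0\}]$ by a constant times the first two terms of $\psi_n$.

\paragraph{Comparison with the bound of Ye and Hooker.} Their bound is never of smaller order than $n^{-1/2}$, whereas $\psi_n=o(n^{-1/2})$ when $s>9/2$ and $12b>4a+1$. For $s=3$ and $h_n=n^{-1/7}$ their bound would be $n^{-3/7}$, while by Theorem \ref{main} no estimator does uniformly better than $n^{-2/7}$.

Their bound also fails in a fixed model. Let $X=U\phi_1$ with $U$ uniform on $[-1,1]$, let the errors be $N(0,\sigma^2)$, and let the coefficient space be spanned by $\phi_1$, so that $\hat\beta=\pm\beta^0$. The local quadratic estimate of $g''(U_j)$ is $\sum_iw_iY_i$. Its weights vanish outside the $N_j$ points within $h_n$ of $U_j$, and they satisfy $\sum_iw_i(U_i-U_j)^2=2$. By the Cauchy--Schwarz inequality, $\sum_iw_i^2\ge4/(N_jh_n^4)$. With probability tending to one, the fit is defined and $N_j\le2nh_n$. The risk is therefore at least $c/(nh_n^5)$, which is of larger order than $h_n^4+1/(nh_n^4)$ when $nh_n^8\to0$. The discrepancy comes from their Lemma 7, where the square of a kernel integral stands in place of the integral of the square.

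\section{Practical Implementation}
The pilot is a global search, and we make no claim that it can be computed quickly. It enters the proofs only through \eqref{good}. Any pair $\tilde f\in\cH(s,L)$, $\tilde\theta\in\mathbb R^p$ with $|\tilde\theta|=1$ that is computed from subsample 0 and has this accuracy with probability $1-O(1/n)$ may replace it. All later steps are linear least squares fits or projections on convex sets. The procedure uses $s,L,a,b,B$, but not $K$, $\kappa$, $\sigma$ or any other feature of the design. We do not study data-driven tuning or finite-sample behavior.

\section{Conclusion}
The minimax rate for the curvature in a functional single index model is the sum of the rates for a univariate second derivative, for functional linear prediction, and for an ill-posed quadratic functional. With a suitable estimator, the error in the index is not magnified by differentiation. The unit-norm convention has a cost of its own, which can dominate when $\beta^0$ is rough and $X$ is smooth. The ecological question concerns only the sign of the curvature and does not incur that cost.

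\appendix
\section{Standard Inequalities}\label{app:std}
\begin{itemize}
\item[(F1)] (Bernstein's inequality; Boucheron, Lugosi and Massart, 2013, Chapter 2.) Let $\bar W$ be the average of $N$ independent copies of $W\ge0$, and $\mu=\E W$. Then $\Prob(\bar W\le\mu/2)\le\exp\{-N\mu^2/(8\E W^2)\}$. If $W\le A$, each of the events $\{\bar W>2\mu+2Ax/N\}$ and $\{\mu>2\bar W+2Ax/N\}$ has probability at most $e^{-x}$.
\item[(F2)] (van der Vaart and Wellner, 1996, Theorem 2.7.1.) For every $\delta>0$, the restrictions of $\cH(t,L)$ to a unit interval can be covered by at most $\exp(C_{t,L}\delta^{-1/t})$ uniform balls of radius $\delta$.
\item[(F3)] (Vapnik--Chervonenkis; Devroye, Gy\"orfi and Lugosi, 1996, Chapters 12--13.) Let $W$ range over a vector space of functions of dimension $d$, and fix $x,y>0$. In a sample of size $N$, the frequencies of the events $\{|W|>x\}$ are all within $y$ of their probabilities, except with probability at most $8(N+1)^{Cd}e^{-Ny^2/32}$.
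\item[(F4)] (Tropp, 2012, Theorem 1.1.) Let $\mathbb W_i$ be independent positive semidefinite $M\times M$ matrices of norm at most $A$, with $\lambda_{\max}(\sum\E\mathbb W_i)\le\mu$. Then $\Prob\{\lambda_{\max}(\sum\mathbb W_i)\ge x\}\le M(e\mu/x)^{x/A}$ for $x\ge e\mu$.
\item[(F5)] (Varshamov--Gilbert and Fano; Tsybakov, 2009, Chapter 2.) For $d\ge32$ there is a set $\Omega_d\subset\{-1,1\}^d$ of at least $2^{d/8}$ points with pairwise Hamming distances at least $d/8$. If laws indexed by $\Omega_d$ have pairwise Kullback--Leibler divergences at most $d(\log2)/32$, then every estimator of the index has average error probability at least $1/2$.
\end{itemize}

\section{Lemmas for Theorem \ref{main}}\label{app:lem}
\begin{lemma}\label{net}
Let $t,L'>0$, and allow constants to depend on $t$ and $L'$.
\begin{enumerate}
\item[(a)] For $\delta>0$ there is $\mathcal N\subset\cH(t,L')$ with $\log|\mathcal N|\le C\delta^{-1/t}$ such that each $e\in\cH(t,L')$ has some $\bar e\in\mathcal N$ with $|e(u)-\bar e(u)|\le\delta(1+|u|)^{2t}$ for all $u$.
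\item[(b)] Let $V_1,\dots,V_m$ be independent copies of $V=\ip Zv$, where $|v|=1$. There is a random variable $\Xi\ge0$ with $\E\Xi\le Cm^{-2t/(2t+1)}$ such that, for all $e\in\cH(t,L')$,
\[
\|e(V)\|^2\le\frac Cm\sum_ie(V_i)^2+\Xi,\qquad\frac1m\sum_ie(V_i)^2\le C\|e(V)\|^2+\Xi .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply (F2) on each $[j,j+1]$, $j\in\mathbb Z$, with radius $\frac\delta2\min_{[j,j+1]}(1+|u|)^{2t}$. The logarithms of the covering numbers sum to at most $C\delta^{-1/t}\sum_j(1+|j|)^{-2}$. For each choice of one ball per interval, select one member of $\cH(t,L')$ lying in all the chosen balls, if there is one.

(b) Take $\delta=m^{-t/(2t+1)}$. By (F1) and a union bound, with probability at least $1-2e^{-x}$ both inequalities hold on $\mathcal N$ with additive term $C(\log|\mathcal N|+x)/m$. Integrating over $x$, they hold on $\mathcal N$ with a random additive term of mean at most $C\delta^2$. Passing from $\bar e$ to $e$ changes the constants and adds at most $C\delta^2\{1+m^{-1}\sum_i(1+|V_i|)^{4t}\}$, which also has mean at most $C\delta^2$.
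\end{proof}

\begin{lemma}\label{interp}
For $e\in\cH(s,2L)$, $k\in\{1,2\}$ and $0<t\le1$,
\[
\|e^{(k)}\|_U\le C\big(t^{-k}\|e\|_U+t^{s-k}\big).
\]
\end{lemma}
\begin{proof}
By Assumption 6 we may replace the density of $U$ by $w$. By changing $C$ we may assume $t\le1/(8K)$. Since $\int|u|w\le K\E|U|\le C$, some interval $[-C_1,C_1]$ has $w$-mass at least $1/2$. The interval $\{w\ge1/(8C_1)\}$ then has mass at least $1/4$, and hence length at least $1/(4K)$. Choose an open subinterval $I_0$ of length $t$ whose closure contains the mode, and let $I_j=I_0+jt$.

For $|j|\le1$ put $I_j'=I_0$. Otherwise let $I_j'$ be the neighbor of $I_j$ on the side of the mode. Then $\sup_{I_j}w\le C\inf_{I_j'}w$, by $w\le K$ in the first case and by monotonicity in the second. No cell is used as $I_j'$ more than three times.

On $I_j\cup I_j'$, the functions $e$ and $e^{(k)}$ differ from a Taylor polynomial and its $k$th derivative by at most $Ct^s$ and $Ct^{s-k}$. All norms on polynomials of degree less than $s$ are equivalent, so rescaling gives
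\[
\sup_{I_j}|e^{(k)}|^2\le Ct^{-2k-1}\int_{I_j'}e^2+Ct^{2(s-k)} .
\]
Multiply by $\int_{I_j}w$, use $\int_{I_j}w\le Ct\inf_{I_j'}w$ in the first term, and sum over $j$.
\end{proof}

For the lower bounds, let the $Z_j$ be independent $N(0,1)$ variables and let $\epsilon\sim N(0,\sigma^2)$ be independent of them. Assumptions 1, 4 and 6 then hold, since $K\ge2$. The divergence between the laws of the sample under regression functions $m$ and $m'$ is $n\|m-m'\|^2/(2\sigma^2)$. Assume $\kappa\le L/6$, put $A=L/4$, and let $c_0$ be a small constant.

Let $\bm e_j$ be the coordinate vectors. For large $d$ and $\omega\in\{-1,1\}^d$, define
\begin{equation}\label{family}
t=c_0d^{-r},\qquad\theta_\omega=\sqrt{1-t^2}\,\bm e_1+\frac t{\sqrt d}\sum_{j=1}^d\omega_j\bm e_{d+j},\qquad U_\omega=\ip Z{\theta_\omega}.
\end{equation}
The number $Q_d=\sum_jj^{2a}\theta_{\omega j}^2$ does not depend on $\omega$, and $Q_d-1\asymp c_0^2d^{-2b}$. Let $P_\omega$ be the model with $\beta_j=Q_d^{-1/2}j^a\theta_{\omega j}$ and $g(u)=A\sin(Q_d^{1/2}u)$. Its regression function is $A\sin U_\omega$, and its curvature is $\Gamma_\omega=-AQ_d\sin U_\omega$.

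These models belong to $\mathcal P$. Indeed, $\sum\beta_j^2=1$ and $\sum j^{2b}\beta_j^2\le1+4^rc_0^2\le B^2$. We have $g\in\cH(s,L)$ because $Q_d\to1$. Also $\E[g'(\int X\beta^0)^2]\ge A^2\E\cos^2Z_1\ge A^2/2\ge\kappa^2$. For $\lambda>0$, the Gaussian characteristic function gives
\begin{align}
\|\sin\lambda U_\omega-\sin\lambda U_{\omega'}\|^2&=1-e^{-\lambda^2|\theta_\omega-\theta_{\omega'}|^2/2}+e^{-\lambda^2|\theta_\omega+\theta_{\omega'}|^2/2}-e^{-2\lambda^2}\nonumber\\
&\ge1-e^{-\lambda^2t^2/4}\qquad\text{for distinct }\omega,\omega'\in\Omega_d.\label{sep}
\end{align}

\begin{lemma}\label{lower1}
Both minimax risks are at least $c\max\{n^{-2(s-2)/(2s+1)},n^{-2r/(2r+1)}\}$.
\end{lemma}
\begin{proof}
We begin with a reduction. Suppose that $d\to\infty$ and $d=o(n)$, and that models indexed by $\Omega_d$ satisfy the divergence bound in (F5). Suppose also that for $\omega\ne\omega'$,
\[
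\|\Gamma_\omega-\Gamma_{\omega'}\|\ge x,\qquad\|\Gamma_\omega-\Gamma_{\omega'}\|_4\le C\|\Gamma_\omega-\Gamma_{\omega'}\| .
\]
By (F1), the curvatures are also $x/\sqrt2$ apart in the empirical norm, except with probability at most $4^de^{-cn}=o(1)$. Estimate $\omega$ by the curvature nearest to $\hat\Gamma$ in either norm. By (F5), both maximal risks are at least $cx^2$.

For the first term, take $d=J_0$, $\beta^0=\phi_1$ and
\[
g_\omega(u)=A\sin u+c_0d^{-s}\sum_{j=1}^d\omega_j\chi(du-j),
\]
where $\chi\ne0$ is smooth with compact support in $(0,1)$. These models lie in $\mathcal P$ for small $c_0$ and large $n$. Their divergences are at most $Cc_0^2nd^{-2s}\le Cc_0^2d$. Their curvatures differ by at least $cc_0d^{2-s}$ in $L^2$, and by at most $Cc_0d^{2-s}$ uniformly. The reduction gives the bound $cd^{-2(s-2)}$.

For the second term, use the models $P_\omega$ with $d=p$. The divergences are at most $Cnt^2\le Cc_0^2d$. The curvatures differ by at least $ct$ in $L^2$, by \eqref{sep} with $\lambda=1$, and by at most $Ct$ in $L^4$. The reduction gives the bound $cp^{-2r}$.
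\end{proof}

\begin{lemma}\label{lower2}
Both minimax risks are at least $cn^{-8b/(4r+1)}-C/n$.
\end{lemma}
\begin{proof}
Take $d=q$ in \eqref{family}. Let $P_0\in\mathcal P$ be the model with $\beta^0=\phi_1$ and $g=A\sin$, for which $Q=1$. Let $\bar P$ be the average of the laws $P_\omega^n$ of the sample over all $\omega\in\{-1,1\}^q$. Put $D_\omega=A\sin U_\omega-A\sin Z_1$ and $V_\omega=q^{-1/2}\sum_j\omega_jZ_{q+j}$. By Taylor's formula,
\[
\|D_\omega-At\cos(Z_1)V_\omega\|\le Ct^2,\qquad\|D_\omega\|_4\le Ct .
\]
Since $D_\omega$ is bounded, for a single observation we have
\[
\int\frac{\mathrm dP_\omega}{\mathrm dP_0}\frac{\mathrm dP_{\omega'}}{\mathrm dP_0}\,\mathrm dP_0=\E\exp\Big(\frac{D_\omega D_{\omega'}}{\sigma^2}\Big)\le1+C_1t^2\frac{\ip\omega{\omega'}}q+Ct^3,
\]
where $C_1=A^2\sigma^{-2}\E\cos^2Z_1$. Raise this to the power $n$ and average over independent $\omega$ and $\omega'$:
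\[
1+\chi^2(\bar P,P_0^n)\le e^{Cnt^3}\cosh^q\Big(\frac{C_1nt^2}q\Big)\le\exp\Big(Cnt^3+\frac{C_1^2n^2t^4}{2q}\Big).
\]
Here $n^2t^4/q\le c_0^4$, and $nt^3\le n^{1-6r/(4r+1)}\to0$ because $r>1/2$. For small $c_0$, the total variation distance between $\bar P$ and $P_0^n$ is thus at most $1/2$. Every $P_\omega$ has $Q=Q_d$. Thresholding at $(1+Q_d)/2$ shows that any estimator of $Q$ has mean squared error at least $(Q_d-1)^2/16\ge cq^{-4b}$ in one of these models.

In all of them $\|\Gamma\|=\mu Q$, where $\mu=A\|\sin Z_1\|$. So $\|\hat\Gamma\|/\mu$ estimates $Q$ with error at most $\|\hat\Gamma-\Gamma\|/\mu$, which proves the claim for $\mathcal R_n^*$. For $\mathcal R_n$, use $\|\hat\Gamma\|_n/\mu$, where $\|\cdot\|_n$ is the empirical norm, and note that
\[
\E(\|\Gamma\|_n-\|\Gamma\|)^2\le\operatorname{var}(\|\Gamma\|_n^2)/\|\Gamma\|^2\le C/n .\qedhere
\]
\end{proof}

\section{The Role of Assumptions 5 and 6}\label{app:need}
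Without Assumption 5, use \eqref{family} with $d=\lceil n^{1/(2rs+1)}\rceil$ and the link $g(u)=ct^s\sin(Q_d^{1/2}u/t)$, which lies in $\cH(s,L)$. The divergences are at most $Cnt^{2s}\le Cc_0^{2s}d$. The curvatures are bounded by $Ct^{s-2}$ and, by \eqref{sep} with $\lambda=1/t$, are $ct^{s-2}$ apart. The reduction in Lemma \ref{lower1} gives the lower bound $cn^{-2r(s-2)/(2rs+1)}$. For $(s,a,b)=(3,0.6,0.3)$ this is $cn^{-9/32}$, which is of larger order than $\psi_n\asymp n^{-2/7}$.

Suppose instead that Assumption 6 required only a bounded density. Let $\beta^0=\phi_1$ and $x=n^{-1/5}$. Give $Z_1$ density $1-x$ on $[-1,0]$ and density $1$ on $[1,1+x]$, and keep the other scores independent and Gaussian. The law of $Z$ is at most a constant multiple of the Gaussian law, so Assumption 4 holds for a large absolute $K$. Let $\chi$ be smooth, supported in $(0,3)$ and equal to $(u-1)^2$ on $[1,2]$. The links $A\sin$ and $A\sin+c_0\chi$ have divergence at most $Cc_0^2nx^5=Cc_0^2$. Their curvatures differ by $2c_0$ on an event of probability $x$. The two-point argument, with (F1) for the empirical norm, bounds both minimax risks below by $cn^{-1/5}$, however large $s$ and $b$ are.

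\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Balasubramanian, K., M\"uller, H.-G. and Sriperumbudur, B. K. (2022). Functional linear and single-index models: A unified approach via Gaussian Stein identity. arXiv:2206.03975.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Butucea, C. and M\'eziani, K. (2011). Quadratic functional estimation in inverse problems. \emph{Stat. Methodol.} 8. arXiv:0902.2309.
\item Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.} 107.
\item Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. \emph{J. Multivariate Anal.} 101.
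\item Chen, D., Hall, P. and M\"uller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. \emph{Ann. Statist.} 39.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\item Ga\"iffas, S. and Lecu\'e, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. \emph{Electron. J. Stat.} 1.
\item H\"ardle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. \emph{Ann. Statist.} 21.
\item Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{J. Econometrics} 58.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kohler, M., Krzy\.zak, A. and Walk, H. (2006). Rates of convergence for partitioning and nearest neighbor regression estimates with unbounded data. \emph{J. Multivariate Anal.} 97.
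\item Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015.
\item Kroll, M. (2018). Rate optimal estimation of quadratic functionals in inverse problems with partially unknown operator and application to testing problems. arXiv:1805.04345.
\item Lecu\'e, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: Theory and practice. \emph{Ann. Statist.} 48.
\item Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. \emph{Ann. Statist.} 42.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.
\item Ma, S. (2016). Estimation and inference in functional single-index models. \emph{Ann. Inst. Statist. Math.} 68.
\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56.
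\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Ye, Z. and Hooker, G. (2018). Local quadratic estimation of the curvature in a functional single index model. arXiv:1803.09321. Our comments refer to this version.
\item Ye, Z., Hooker, G. and Ellner, S. (2019). The Jensen effect and functional single index models: Estimating the ecological implications of nonlinear reaction norms. arXiv:1901.01864.
\end{list}
\end{document}
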